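\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ei}{\eta_{\infty}}
\newcommand{\bp}{\overline{\varphi}}
\newcommand{\est}{\widehat{\mu}^{L,N}_n(\varphi)}
\newcommand{\tw}{\widetilde{\omega}}
\newcommand{\fm}{\mathsf{m}}
\newcommand{\bS}{\mathbf{S}}

\begin{document}

\begin{center}
{\Large\textbf{On the Combination of Lags and the Critical Number of Walkers\\[2pt]
in Diffusion Monte Carlo}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A run of Diffusion Monte Carlo (DMC) with $N$ walkers and $n$ iterations gives a lagged approximation of the limiting Feynman-Kac measure for every lag, and normally only one of them is kept. We ask what is gained by using them all, and how few walkers then suffice for the Monte Carlo rate. Under the usual strong mixing assumption, we construct a data-driven combination of the lags $0,\dots,L$ whose systematic error is $\OO(C^L/\sqrt{L!})$, where that of a single lag is geometric. For every fixed $N$ it achieves a mean square error $n^{-1+o(1)}$. The critical number of walkers is $\Lambda_n=\log n/\log\log n$. If $\Lambda_n/N\to t$, the estimator is asymptotically normal at rate $\sqrt{nN}$, and its variance is the large-population variance multiplied by $e^{vt}$, where $v$ is the variance of the normalized ground state. We prove that this is the exact local minimax risk: near any model, no function of the walkers' positions does better.
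\end{abstract}

\section{Introduction}

Ground-state energies, survival rates of killed Markov chains and large deviation exponents can all be read from the leading eigenvalue of a Feynman-Kac operator
$$
Q(x,dy)=G(x)M(x,dy).
$$
Here $M$ is a Markov kernel and $G$ a positive potential. The eigenvalue is $\lambda=\ei(G)$, where $\ei$ is the probability measure with $\ei Q=\lambda\ei$. Diffusion Monte Carlo (DMC) approximates $\ei$ by averaging a population of $N$ interacting walkers over $n$ iterations \cite{delm}. This average has a bias of order $1/N$, however large $n$ is.

The classical correction weights each iteration by the product of the $l$ preceding mean potentials \cite{heth,unr}. Awadelkarim, Caffarel, Del Moral and Jasra \cite{acdj} analyze this \emph{lagged} estimator. Under a strong mixing assumption they show that its long-time bias is $\OO(\rho^l/N)$ for some $\rho<1$, they bound its $\mathbb{L}_1$-fluctuations by $\OO(l/\sqrt N)$, and they prove a central limit theorem (CLT) for fixed $(N,l)$. The estimator is extended to path space in \cite{cdg}. The sharpest bounds that we know of are in \cite{dgj}, under weaker Lyapunov conditions. They consist of a term $1/\sqrt{nN}$ and a second order term of at most $\OO((1+l)/N)$, which improves when $N$ is large compared with $l$.

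These works use one lag at a time. A geometric bias then calls for a lag of order $\log n$, and the variance of such long products of weights can be prohibitive \cite{bm}. However, the same run provides the estimators for all lags at once, and the way they vary with the lag carries information about the bias. This suggests the following question.
\begin{quote}
\emph{If all the lags may be used together, how many walkers are needed for the Monte Carlo rate $1/\sqrt{nN}$, and what is the smallest variance attainable with a given population?}
\end{quote}

Combining several projection times is an old idea. Lanczos and Prony methods have been applied to quantum Monte Carlo data in \cite{cgc} and to lattice correlation functions in \cite{wagman}, where their effect on the noise is debated \cite{osu}. Error bounds for noisy Krylov methods in the self-adjoint case are given in \cite{eln}. We are not aware of an analysis of such methods for the population bias of DMC, or of a lower bound on the number of walkers that applies to every estimator.

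\subsection{Summary of Main Results and Article Structure}

Set $\Lambda_n=\log n/\log\log n$. Under the mixing assumption of \cite{acdj}, with no reversibility or smoothness, we prove the following.
\begin{itemize}
\item The lags $0,\dots,L$ can be combined so that the systematic error is $\OO(C^L/\sqrt{L!})$. The mean square error is then $n^{-1+o(1)}$ for any fixed $N$, and $\OO(1/(nN))$ once $N$ is of order $\Lambda_n$. See Theorem \ref{th:upper} and Corollary \ref{cor:upper}.
\item If $\Lambda_n/N\to t$, the combined estimator of $\ei(\varphi)$ satisfies a CLT at rate $\sqrt{nN}$ with an explicit variance $\sigma_\varphi^2e^{vt}$. See Theorem \ref{th:clt}.
\item Near every model, no estimator based on the positions of the walkers has a smaller asymptotic minimax risk. For $1\ll N\ll\Lambda_n$ every such estimator loses a factor $\exp\{(v+o(1))\Lambda_n/N\}$. See Theorem \ref{th:lower} and Corollary \ref{cor:exact}.
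\end{itemize}

Several ingredients are borrowed. The factorial decay comes from a Fredholm determinant, as in the superlinear convergence of Krylov methods for compact operators \cite{nev}. The martingale decomposition is from \cite{acdj}, and the factorization of the weights through the ground state is used in \cite{dgj}. The factor $e^{vt}$ is the second moment in the lognormal limit of \cite{bdd}. For a single trajectory, Hu and Wager \cite{hw} use a hidden chain with long memory to prove polynomial lower bounds for a related weighting problem. Our lower bound also uses a hidden memory. It must have a bounded transition density, it is shared by the walkers through resampling, and it is tuned to the ground state so as to give the exact constant.

Section \ref{sec:fk} describes the model and the algorithm, and Section \ref{sec:est} defines the estimators. The results are stated and discussed in Section \ref{sec:main}. The technical parts of the proofs are in the appendix.

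\section{Feynman-Kac Models and Diffusion Monte Carlo}\label{sec:fk}

\subsection{Notation}

The state space $(\mathsf E,\mathcal E)$ has a countably generated $\sigma$-field. We write $\mu(\psi)=\int\psi\,d\mu$ and $Q(\psi)(x)=\int Q(x,dy)\psi(y)$. The sup-norm of a function is $\|\psi\|$, and $\|X\|_q=\EE[|X|^q]^{1/q}$ for a random variable $X$. Throughout, $\varphi$ is a measurable function with $\|\varphi\|\le1$. Other bounded functions, such as $G$, are covered by scaling. The convolution of two sequences is $(e*a)_k=\sum_{j\ge0}e_ja_{k-j}$, where terms of negative index are zero.

\subsection{Feynman-Kac Semigroups}

For a probability measure $\eta$ let $\Phi(\eta)=\eta Q/\eta(G)$. Under the assumption of Section \ref{sec:ass}, $\Phi$ has a unique fixed point $\ei$, and there is a positive function $h$, the ground state, with
$$
\ei Q=\lambda\ei,\qquad Q(h)=\lambda h,\qquad \ei(h)=1 .
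$$
With $\bp=\varphi-\ei(\varphi)$, define
$$
v=\ei(h^2)-1,\qquad f_\varphi=\sum_{l\ge0}\lambda^{-l}Q^l(\bp),\qquad \sigma^2_\varphi=\ei(f_\varphi^2).
$$
For $\varphi=G$ the series telescopes to $\lambda(h-1)$, so that $\sigma_G^2=\lambda^2v$. One has $v>0$ unless $G$ is $\ei$-almost everywhere constant.

\subsection{Diffusion Monte Carlo}

The walkers $\xi_p=(\xi_p^1,\dots,\xi_p^N)$ have empirical measure $\eta^N_p=\frac1N\sum_i\delta_{\xi^i_p}$ and natural filtration $(\FF_p)$. At time $0$ they are independent with an arbitrary common law $\eta_0$. Given $\FF_{p-1}$, the $\xi^i_p$ are independent with law
$$
\nu_p:=\Phi(\eta^N_{p-1}).
$$

\section{Numerical Estimators}\label{sec:est}

\subsection{A Single Lag}

Let $W_{k,p}=\prod_{k\le q<p}\eta^N_q(G)$. The lagged measures and the estimator of \cite{acdj} are
$$
\mu^{l,N}_n(\varphi)=\frac1n\sum_{0\le k<n}W_{k,k+l}\,\eta^N_{k+l}(\varphi),
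\qquad
\overline\mu^{l,N}_n(\varphi)=\frac{\mu^{l,N}_n(\varphi)}{\mu^{l,N}_n(1)} .
$$
As $n\to\infty$, the ratio tends to $\Phi^l(\pi^N)(\varphi)$, where $\pi^N$ is the stationary law of one walker \cite[Theorem 4.1]{acdj}.

In general this bias decays no faster than geometrically. Take $\mathsf E=\{-1,1\}$, $G(x)=1+x/2$ and $M(x,\{x\})=3/4$. The mean of $\Phi(\eta)$ is a strictly concave function of the mean of $\eta$, so Jensen's inequality gives $\pi^N\neq\ei$. The second eigenvalue $\lambda_2$ of $Q$ is not zero, and $\Phi^l(\pi^N)(G)-\lambda$ is equivalent to a non-zero multiple of $(\lambda_2/\lambda)^l$.

\subsection{Combining the Lags}

Up to noise, $\mu^{l,N}_n$ equals $\overline\eta^N_nQ^l$, where $\overline\eta^N_n=\frac1n\sum_{k<n}\eta^N_k$. A linear combination of lags therefore applies a polynomial in $Q$ to $\overline\eta^N_n$. If the polynomial removes the excited states, the resulting measure is proportional to $\ei$, and so it annihilates $\varphi-y$ for $y=\ei(\varphi)$. The excited states are unknown, and we look for the polynomial and for $y$ together.

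Fix $K\ge1$ and a maximal lag $L\ge1$, and put $\omega_k=K^{k+1}/\sqrt{k!}$. Call $(e,y)\in\mathbb R^{L+1}\times[-2,2]$ \emph{admissible} if
\begin{equation}\label{eq:adm}
|e_j|\le\omega_j\quad(0\le j\le L),\qquad \sum_{j=0}^Le_j\,\mu^{L-j,N}_n(1)=\mu^{L,N}_n(1).
\end{equation}
The admissible set is compact. It is not empty, since $e=(1,0,\dots,0)$ satisfies \eqref{eq:adm}. On this set we minimize
\begin{equation}\label{eq:crit}
J(e,y)=\sum_{k=0}^L\omega_{L-k}\,\Big|\sum_{j=0}^ke_j\,\mu^{k-j,N}_n(\varphi-y)\Big| .
\end{equation}
The \emph{combined estimator} $\est$ is the smallest $y$ that occurs in a minimizer. For each $y$, the minimization in $e$ is a linear program with $\OO(L)$ variables. The only data used are the two scalar series $\eta^N_p(G)$ and $\eta^N_p(\varphi)$ for $p<n+L$.

\section{Main Results}\label{sec:main}

\subsection{Assumption}\label{sec:ass}

\begin{itemize}
\item[(\textbf{A1})] There are $b\ge1$, $\theta\in(0,1)$ and a probability measure $\beta$ such that, for all $x\in\mathsf E$,
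$$
b^{-1}\le G(x)\le b,\qquad \theta\beta\le M(x,\cdot)\le\theta^{-1}\beta .
$$
\end{itemize}
This is the assumption of \cite{acdj}. It implies (see \cite[Chapter 4]{delm} and \cite{wk}) that for some $C<\infty$ and $\rho\in(0,1)$, depending only on $(b,\theta)$,
\begin{equation}\label{eq:stab}
C^{-1}\le h\le C,\qquad \|\lambda^{-l}Q^l(\psi)-h\,\ei(\psi)\|\le C\rho^l\|\psi\| .
\end{equation}
From now on $K$ is any fixed number that is at least the constant $K_0(b,\theta)$ of Lemma \ref{lem:filter}. Unless stated otherwise, $C$ denotes a finite constant that depends only on $(b,\theta,K)$ and may differ between occurrences.

\subsection{Non-Asymptotic Bounds}

\begin{theorem}\label{th:upper}
Assume (A1). For all $L\ge1$ and $1\le N\le n$,
$$
\EE\Big[\big(\est-\ei(\varphi)\big)^2\Big]\le C\left(\frac{\exp\{(v+CN^{-1/2})L/N\}}{nN}+\frac{C^L}{L!}+\frac{L^4e^{CL/N}}{(nN)^2}\right).
$$
\end{theorem}

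\begin{proof}
Proposition \ref{prop:lin} writes the error as $Z_L(f_\varphi)/\overline\eta^N_n(h)$ plus a remainder that satisfies the stated bound. The first term is controlled by \eqref{eq:Z} and $h\ge C^{-1}$.
\end{proof}

In the rest of this section we take
\begin{equation}\label{eq:L}
L=\min\{l\ge2:\ l!\ge nN(\log l)^l\}.
\end{equation}
Stirling's formula gives $L\sim\Lambda_{nN}$ as $nN\to\infty$.

\begin{cor}\label{cor:upper}
Assume (A1). For $1\le N\le n$,
$$
\EE\Big[\big(\est-\ei(\varphi)\big)^2\Big]\le\frac C{nN}\exp\Big\{\big(v+CN^{-1/2}\big)\frac LN\Big\}.
$$
This is $n^{-1+\OO(1/\log\log n)}$ for each fixed $N\ge1$, and $\OO(1/(nN))$ when $\Lambda_n/N$ is bounded.
\end{cor}

\begin{proof}
By \eqref{eq:L}, $nNC^L/L!\le(C/\log L)^L$, which is bounded. Since $L=o(\log(nN))$, the ratio $L^4e^{CL}/(nN)$ is bounded too.
\end{proof}

Thus a fixed population loses no power of $n$, however small the spectral gap may be.

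\subsection{Central Limit Theorem}

\begin{theorem}\label{th:clt}
Assume (A1). Let $n\to\infty$ with $N\le n$ and $\Lambda_n/N\to t\in[0,\infty)$. Then
$$
\sqrt{nN}\,\big(\est-\ei(\varphi)\big)\xrightarrow{d}\mathcal N\big(0,\sigma_\varphi^2e^{vt}\big).
$$
Moreover $nN\,\EE[(\est-\ei(\varphi))^2]-\sigma^2_\varphi e^{vt}\to0$, uniformly over the models that satisfy (A1) with the same $(b,\theta)$.
\end{theorem}

\begin{proof}
We have $N\to\infty$, $L\to\infty$ and $L/N\to t$. With the choice \eqref{eq:L}, the remainder in Proposition \ref{prop:lin} is $o((nN)^{-1/2})$ in $\mathbb L_2$. By \eqref{eq:unif}, $\|\overline\eta^N_n(h)-1\|_4\le CN^{-1/2}$. Together with the $\mathbb L_4$-bound in \eqref{eq:Z}, this gives
$$
\sqrt{nN}\,\big\|\est-\ei(\varphi)-Z_L(f_\varphi)\big\|_2\to0,
$$
uniformly over the models. Lemma \ref{lem:clt} completes the proof.
\end{proof}

\begin{rem}
The dependence of the single-lag variance on $(N,l)$ is raised as a question in \cite{acdj}. Suppose that $N\to\infty$, $N\le n$, $l/N\to t$, $l/n\to0$ and $\rho^l\sqrt{nN}\to0$. Then \eqref{eq:dec} and Lemmas \ref{lem:Z} and \ref{lem:clt} show that $\sqrt{nN}(\overline\mu^{l,N}_n(\varphi)-\ei(\varphi))$ also converges to $\mathcal N(0,\sigma^2_\varphi e^{vt})$. Learning the coefficients $e$ from the data therefore costs nothing asymptotically, while it lowers the required lag from order $\log n$ to $\Lambda_n$.
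\end{rem}

\subsection{Optimality}

We now compare $\est$ with every function of the walkers' positions. An estimator can be exact for one model by accident, so the comparison is made over a small neighborhood of a given model.

Add to the state a coordinate $w\in[0,1)$ on which neither $G$ nor $\varphi$ depends. Some such freedom is needed, because on a finite state space the problem is parametric. For $r\in(0,1/2]$, let $\mathcal U(r)$ be the set of Markov kernels $M'$ on $\mathsf E\times[0,1)$ such that
$$
(1-r)M(x,dx')\,dw'\le M'\big((x,w),d(x',w')\big)\le(1+r)M(x,dx')\,dw' .
$$
Run DMC with $(G,M')$ from the initial law $\eta_0(dx)dw$, and let $\ei'$ be the corresponding limiting measure. The local minimax risk is
$$
\mathcal R_{n,N}(r)=\inf_{\widehat\psi}\ \sup_{M'\in\mathcal U(r)}\EE_{M'}\Big[\big(\widehat\psi-\ei'(\varphi)\big)^2\Big].
$$
The infimum is over all measurable functions of the positions in $\mathsf E\times[0,1)$ of all the walkers at times $0,\dots,n+L$. These functions may depend on $G$, $M$, $\eta_0$, $\varphi$ and $r$.

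\begin{theorem}\label{th:lower}
Assume (A1) and $\sigma_\varphi>0$. Fix $r\in(0,1/2]$ and let $N\le\log n$.
\begin{itemize}
\item[(i)] For all large $n$ and all such $N$,
$$
nN\,\mathcal R_{n,N}(r)\ge\frac{\sigma^4_\varphi}{C}\exp\Big\{\big(v-CN^{-1/2}\big)\frac{\Lambda_n}N\Big\}.
$$
\item[(ii)] If $\Lambda_n/N\to t\in[0,\infty)$, then $\liminf_{n\to\infty} nN\,\mathcal R_{n,N}(r)\ge\sigma_\varphi^2e^{vt}$.
\end{itemize}
\end{theorem}

\begin{proof}
Insert the two bounds of Lemma \ref{lem:I} into Proposition \ref{prop:lower}.
\end{proof}

\begin{cor}\label{cor:exact}
Assume (A1) and $\sigma_\varphi>0$. If $N\le\log n$ and $\Lambda_n/N\to t\in[0,\infty)$, then
$$
\lim_{r\to0}\liminf_{n\to\infty}nN\,\mathcal R_{n,N}(r)=\lim_{r\to0}\limsup_{n\to\infty}nN\,\mathcal R_{n,N}(r)=\sigma_\varphi^2e^{vt},
$$
and the combined estimator with $K\ge K_0(b,\theta/2)$ attains this value.
\end{cor}

\begin{proof}
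The kernels of $\mathcal U(r)$ satisfy (A1) with constants $(b,\theta/2)$, so Theorem \ref{th:clt} holds uniformly over them. Their Feynman-Kac operators are within $br$, in operator norm, of the one associated with $M(x,dx')dw'$. By \eqref{eq:stab}, $\lambda$ is a simple isolated eigenvalue of the latter. Such an eigenvalue, its projection and its reduced resolvent depend continuously on the operator \cite[Chapter IV]{kato}. Hence the values of $v$ and $\sigma_\varphi$ over $\mathcal U(r)$ converge uniformly to the unperturbed ones as $r\to0$. This gives the upper bound, and Theorem \ref{th:lower}(ii) gives the lower bound.
\end{proof}

For the eigenvalue, the best relative mean square error in the critical regime is thus asymptotically
$$
\frac v{nN}\,\exp\Big\{\frac{v\log n}{N\log\log n}\Big\}.
$$
The model enters only through $v$, and the spectral gap does not appear. To lose at most a factor two in efficiency, one needs asymptotically $v\Lambda_n/\log2$ walkers, and this number suffices.

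For $v>0$ and $N$ above a model-dependent constant, Corollary \ref{cor:upper} and Theorem \ref{th:lower}(i) show that the Monte Carlo rate is attainable if and only if $\Lambda_n/N$ stays bounded. Remark \ref{rem:smallN} gives models near which it is unattainable for every fixed $N\ge1$.

These results have some limitations. For fixed $N$, the coefficient of $\Lambda_n$ in the exponent is determined only as $v/N+\OO(N^{-3/2})$. The lower bound does not cover estimators that also use the ancestor indices, evaluate the kernel, or exploit reversibility or smoothness. The choice of $K$ requires bounds on $(b,\theta)$, and we have not tested the estimator numerically.

\appendix

\section{Proofs of the Upper Bounds}\label{app:A}

\subsection{Structure of Appendix}

Appendix \ref{app:A} constructs an ideal combination of lags, estimates the weights and the noise, and shows that the minimizer of \eqref{eq:crit} does as well as the ideal combination. Appendix \ref{app:B} contains the lower bound.

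In both we normalize so that $\lambda=1$. To do so, replace $G$ by $G/\lambda$, $e_j$ by $\lambda^{-j}e_j$ and $\omega_j$ by $\lambda^{-j}\omega_j$. This leaves the walkers and \eqref{eq:adm} unchanged and multiplies $J$ by $\lambda^{-L}$, so the estimator is the same. Put $\tw=\omega*\omega$. The original eigenvalue lies in $[b^{-1},b]$ and $\sum_j\binom kj^{1/2}\le2^k$, so
\begin{equation}\label{eq:omega}
K(K/b)^k/\sqrt{k!}\le\omega_k\le\tw_k\le C^{k+1}/\sqrt{k!}\,.
\end{equation}
We abbreviate $f=f_\varphi$ and $\sigma=\sigma_\varphi$. Note that $\|f\|\le C$, $\ei(f)=0$ and $f-Q(f)=\bp$.

\subsection{An Ideal Combination}

\begin{lem}\label{lem:filter}
Assume (A1). There is $K_0(b,\theta)\ge1$ and a real sequence $e^\star$ with $\sum_{j\ge0}e^\star_j=1$ such that, for $K\ge K_0$ and $k\ge0$,
$$
|e^\star_k|\le\omega_k/2,\qquad\Big\|\sum_{j=0}^ke^\star_j\,Q^{k-j}(\bp)\Big\|\le\omega_k .
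$$
\end{lem}

\begin{proof}
Let $\overline Q(\psi)=Q(\psi)-h\,\ei(\psi)$, so that $\overline Q{}^l(\bp)=Q^l(\bp)$. The operator $\overline Q$ has a density bounded by $C$ with respect to $\beta$. Hence it maps $\mathbb L_2(\beta)$ into the bounded functions with norm at most $C$, and its Hilbert-Schmidt norm $\varsigma$ on $\mathbb L_2(\beta)$ is at most $C$. Let $(z_i)$ be its non-zero eigenvalues, with multiplicity. The eigenfunctions are bounded, so \eqref{eq:stab} gives $|z_i|\le\rho$.

We use Carleman's theory of Hilbert-Schmidt operators \cite[Section XI.6]{ds}. It states that $\sum_i|z_i|^2\le\varsigma^2$, that $D(z)=\prod_i(1-zz_i)e^{zz_i}$ and $D(z)(I-z\overline Q)^{-1}$ are entire, and that
$$
|D(z)|\le e^{\varsigma^2|z|^2/2},\qquad\big\|D(z)(I-z\overline Q)^{-1}\big\|_{\mathbb L_2(\beta)\to\mathbb L_2(\beta)}\le e^{(1+\varsigma^2|z|^2)/2}.
$$
Since $|z_i+\log(1-z_i)|\le|z_i|^2/(1-\rho)$, we have $|D(1)|\ge C^{-1}$.

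Let $e^\star_j$ be the Taylor coefficients of $D(z)/D(1)$. They are real and sum to one. The $k$-th coefficient of $D(z)(I-z\overline Q)^{-1}/D(1)$ is $E_k=\sum_{j\le k}e^\star_j\overline Q{}^{k-j}$. Cauchy's estimate on the circle $|z|=\sqrt{k+1}$ bounds $|e^\star_k|$ and the $\mathbb L_2(\beta)$-norm of $E_k$ by $C^{k+1}/\sqrt{k!}$. The identity $E_k=e_k^\star I+\overline QE_{k-1}$ gives a bound of the same form for the sup-norm. We conclude with \eqref{eq:omega}.
\end{proof}

\subsection{Moments of the Weights}

For $p\ge1$, both $\nu_p$ and $\ei$ lie between $\theta\beta$ and $\theta^{-1}\beta$. Set
$$
R_p=\frac{d\ei}{d\nu_p}\in[\theta^2,\theta^{-2}],\qquad D_p=\nu_p(|R_p-1|).
$$
By \cite[Theorem 7.4.4]{delm}, $\|\eta^N_p(\psi)-\Phi^p(\eta_0)(\psi)\|_4\le C\|\psi\|N^{-1/2}$ for all $p$ and $\eta_0$. With \eqref{eq:stab} and the Markov property, this gives, for $p\ge k$ and $\|\psi\|\le1$,
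\begin{equation}\label{eq:unif}
\EE\big[|\eta^N_p(\psi)-\ei(\psi)|^4\,\big|\,\FF_k\big]^{1/4}+\EE\big[D_{p+1}^4\,\big|\,\FF_k\big]^{1/4}\le C\big(N^{-1/2}+\rho^{p-k}\big).
\end{equation}
To obtain the bound on $D_{p+1}$, let $m$ be the density of $M$ with respect to $\beta$. The density of $\Phi(\eta)$ at $y$ is $\eta(Gm(\cdot,y))/\eta(G)$. Apply the first bound for each $y$ and integrate against $\beta$.

Define $g=2h-1$ and
$$
A_p=\eta^N_p(gR_p),\qquad B_p=\eta^N_p(h)/\nu_p(h).
$$
The variables $A_p$ are needed only for the lower bound. Since $\nu_p(h)=\eta^N_{p-1}(h)/\eta^N_{p-1}(G)$,
\begin{equation}\label{eq:W}
W_{k,p}=\frac{\eta^N_k(h)}{\eta^N_p(h)}\prod_{k<q\le p}B_q .
\end{equation}

\begin{lem}\label{lem:prod}
Assume (A1). Let $(U_p,c)$ be either $(B_p^2,v)$ or $(A_p^2/B_p^2,-v)$, and put $\Pi_{k,j}=\prod_{k<p\le k+j}U_p$. For all $k,j\ge0$,
$$
\EE[\Pi^2_{k,j}|\FF_k]\le e^{Cj/N},\qquad
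\EE[\Pi_{k,j}|\FF_k]\le\exp\Big\{\frac{cj}N+\frac C{\sqrt N}\Big(1+\frac jN\Big)\Big\}.
$$
For $N\ge C$, the second inequality holds in the reverse direction with $-C$ in place of $C$.
\end{lem}

\begin{proof}
Given $\FF_{p-1}$, the pair $(A_p,B_p)$ is an average of $N$ bounded i.i.d.\ vectors with mean $(1,1)$, and $B_p\ge C^{-1}$. The second moments of one such vector are $\ei(g^2R_p)$, $\ei(gh)/\nu_p(h)$ and $\nu_p(h^2)/\nu_p(h)^2$. Its covariance matrix is therefore
$$
\begin{pmatrix}4v&2v\\2v&v\end{pmatrix}+\OO(D_p).
$$
The quadratic part of $(1+y)^2$ is $y^2$. That of $(1+x)^2/(1+y)^2$ is $x^2-4xy+3y^2$, and $4v-8v+3v=-v$. In both cases Taylor's formula gives
$$
\EE[U_p|\FF_{p-1}]=1+\frac cN+\OO\Big(\frac{D_p+N^{-1/2}}N\Big),\qquad\EE[U_p^2|\FF_{p-1}]\le1+\frac CN .
$$
The first claim follows. For $1\le j\le N$, the Cauchy-Schwarz inequality and \eqref{eq:unif} then yield
$$
\EE[\Pi_{k,j}|\FF_k]=\Big(1+\frac cN\Big)\EE[\Pi_{k,j-1}|\FF_k]+\OO\Big(\frac{N^{-1/2}+\rho^j}N\Big).
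$$
Hence $\EE[\Pi_{k,j}|\FF_k]=e^{cj/N}(1+\OO(N^{-1/2}))$ for $j\le N$, with a deterministic bound on the error. For larger $j$, split the product into $\lceil j/N\rceil$ blocks of length at most $N$ and condition successively.
\end{proof}

\subsection{Fluctuations of the Lagged Measures}

Put $\Delta_p=\eta^N_p-\nu_p$ and, for $j\ge1$,
$$
Z_j(\psi)=\frac1n\sum_{p=j}^{n+j-1}W_{p-j,p}\,\Delta_p(\psi).
$$
This is a sum of martingale increments. The telescoping identity of \cite[Lemma C.1]{acdj} reads
\begin{equation}\label{eq:dec}
\mu^{l,N}_n(\psi)=\overline\eta^N_nQ^l(\psi)+\zeta_l(\psi),\qquad\zeta_l(\psi)=\sum_{j=1}^lZ_j\big(Q^{l-j}(\psi)\big).
\end{equation}
We set $\zeta_l=0$ for $l\le0$. With $C$ as in Lemma \ref{lem:prod}, let
$$
\varepsilon^2=(nN)^{-1}\exp\{(v+CN^{-1/2})L/N\}.
$$

\begin{lem}\label{lem:Z}
Assume (A1) and $N\le n$. For $1\le j\le L$ and $\|\psi\|\le1$,
\begin{equation}\label{eq:Z}
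\|Z_j(\psi)\|_2\le C\varepsilon,\qquad\|Z_j(\psi)\|_4\le\frac{Ce^{CL/N}}{\sqrt{nN}},\qquad\|\zeta_j(1)\|_4\le\frac{CLe^{CL/N}}{\sqrt{nN}} .
\end{equation}
For all $i\ge0$,
\begin{equation}\label{eq:flat}
\|\zeta_{L-i}(\bp)-Z_L(f)\|_2\le C\varepsilon\big((i+1)N^{-1/2}+\rho^{L-i}\big).
\end{equation}
\end{lem}

\begin{proof}
We have $\EE[\Delta_p(\psi)^4|\FF_{p-1}]\le C/N^2$, and the moments of $W_{p-j,p}$ are bounded by \eqref{eq:W} and Lemma \ref{lem:prod}. The first bound in \eqref{eq:Z} follows by orthogonality, the second by Burkholder's inequality, and the third by summing the second.

For $j<L$, apart from two boundary terms, $Z_{j+1}(\psi)-Z_j(\psi)$ equals
$$
\frac1n\sum_{p=j+1}^{n+j-1}\big(\eta^N_{p-j-1}(G)-1\big)W_{p-j,p}\,\Delta_p(\psi).
$$
Each boundary term has $\mathbb L_2$-norm at most $C\varepsilon n^{-1/2}$. In the sum, use orthogonality, condition on $\FF_{p-j}$, and apply \eqref{eq:unif} with $\ei(G)=1$. This gives $\|Z_{j+1}(\psi)-Z_j(\psi)\|_2\le C\varepsilon N^{-1/2}$. For $l=L-i\ge1$,
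$$
\zeta_l(\bp)-Z_L(f)=\sum_{k=0}^{l-1}(Z_{l-k}-Z_L)\big(Q^k(\bp)\big)-\sum_{k\ge l}Z_L\big(Q^k(\bp)\big),
$$
and \eqref{eq:flat} follows from $\|Q^k(\bp)\|\le C\rho^k$. For $i\ge L$ it follows from \eqref{eq:Z}.
\end{proof}

\begin{lem}\label{lem:clt}
Assume (A1). If $N\to\infty$, $L/N\to t<\infty$ and $L/n\to0$, then $\sqrt{nN}Z_L(f)\xrightarrow{d}\mathcal N(0,\sigma^2e^{vt})$. Also $nN\,\EE[Z_L(f)^2]-\sigma^2e^{vt}\to0$, uniformly over models with the same $(b,\theta)$.
\end{lem}

\begin{proof}
The sum of the conditional variances of the increments of $\sqrt{nN}Z_L(f)$ is
$$
V=\frac1n\sum_{k=0}^{n-1}W^2_{k,k+L}\mathrm{Var}_{\nu_{k+L}}(f)
=\frac1n\sum_{k=0}^{n-1}\Pi_{k,L}\,\frac{\eta^N_k(h)^2}{\eta^N_{k+L}(h)^2}\mathrm{Var}_{\nu_{k+L}}(f),
$$
where $\Pi$ is formed with $U_p=B_p^2$. By Lemma \ref{lem:prod}, the $\Pi_{k,L}$ are bounded in $\mathbb L_2$ and $\EE[\Pi_{k,L}|\FF_k]=e^{vt}+o(1)$ uniformly. By \eqref{eq:unif}, the factor multiplying $\Pi_{k,L}$ is within $C(N^{-1/2}+\rho^k)$ of $\sigma^2$ in $\mathbb L_2$. The variables $\Pi_{k,L}-\EE[\Pi_{k,L}|\FF_k]$ are orthogonal when their indices differ by at least $L$, so their average has second moment $\OO(L/n)$.

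Hence $\|V-\sigma^2e^{vt}\|_1\to0$ uniformly, which proves the second claim. The fourth moments of the increments sum to $\OO(1/n)$, so the Lindeberg condition holds. The martingale CLT with a constant limiting variance \cite[Corollary 3.1]{hall} gives the first claim.
\end{proof}

\subsection{Linearization of the Combined Estimator}

\begin{prop}\label{prop:lin}
Assume (A1) and $N\le n$. Then
$$
\Big\|\est-\ei(\varphi)-\frac{Z_L(f)}{\overline\eta^N_n(h)}\Big\|_2\le C\Big(\frac{C^L}{\sqrt{L!}}+\varepsilon\big(N^{-1/2}+\rho^L\big)+\frac{L^2e^{CL/N}}{nN}\Big).
$$
\end{prop}

\begin{proof}
Write $Z=Z_L(f)$, $H=\overline\eta^N_n(h)\in[C^{-1},C]$ and $\tau=y-\ei(\varphi)$. Consider the sequences $a_l=\mu^{l,N}_n(1)$, $u_l=\overline\eta^N_nQ^l(\bp)$ and $\zeta_l=\zeta_l(\bp)$, all zero for $l<0$. By \eqref{eq:dec},
$$
J(e,y)=\sum_{k=0}^L\omega_{L-k}\,\big|\big(e*(u+\zeta-\tau a)\big)_k\big| .
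$$
Lemma \ref{lem:filter} gives $|(e^\star*u)_k|\le\omega_k$. For a summable sequence $q$ with sum $\Sigma q$,
\begin{equation}\label{eq:split}
\big(q*(\zeta-\tau a)\big)_k=(Z-\tau H)\,\Sigma q+\sum_{j\ge0}q_j\big[(\zeta_{k-j}-Z)-\tau(a_{k-j}-H)\big].
\end{equation}
Define
$$
X=\sum_{i\ge0}\tw_i|a_{L-i}-H|,\qquad Y=\sum_{i\ge0}\tw_i|\zeta_{L-i}-Z|,\qquad\tau^\star=Z/H .
$$
We first work on the event $\{X\le H/4,\ |Z|\le H\}$.

\emph{The minimum of $J$ is small.} Both $a_L$ and $(e^\star*a)_L$ are within $X$ of $H$, so their ratio lies in $(0,2)$. The pair given by $e_j=e^\star_ja_L/(e^\star*a)_L$ and $\tau=\tau^\star$ is therefore admissible. For this pair the first term on the right of \eqref{eq:split} vanishes, and so
$$
\min J\le2\big(\tw_L+Y+|\tau^\star|X\big).
$$

\emph{A small value of $J$ determines $y$.} Let $(\widehat e,\widehat\tau)$ be a minimizer, and extend $\widehat e$ by zeros. By \eqref{eq:adm}, $|H\Sigma\widehat e-a_L|\le X$, and hence $\Sigma\widehat e\ge1/2$. Put $q=e^\star*\widehat e$. Then $|q_j|\le\tw_j$, $\Sigma q\ge1/2$ and
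$$
|(q*u)_L|=|(\widehat e*(e^\star*u))_L|\le\tw_L .
$$
Convolving in the other order and using $|e^\star_j|\le\omega_j$, we also have
$$
\big|\big(q*(u+\zeta-\widehat\tau a)\big)_L\big|\le\min J .
$$
Thus \eqref{eq:split} with $k=L$ gives
$$
\tfrac12H|\widehat\tau-\tau^\star|\le\min J+\tw_L+Y+|\tau^\star|X+|\widehat\tau-\tau^\star|X .
$$
Since $X\le H/4$, it follows that $|\widehat\tau-\tau^\star|\le C(\tw_L+Y+|Z|X)$.

\emph{Conclusion.} By \eqref{eq:stab} and \eqref{eq:omega}, $X\le C\rho^L+X'$ with $X'=\sum_i\tw_i|\zeta_{L-i}(1)|$. Outside the above event, either $L\le C$, or $X'>H/8$, or $|Z|>H$. In each case $\tw_L+X'^2+Z^2\ge C^{-1}$, while $|\widehat\tau-\tau^\star|\le3+|Z|/H$ always holds. Therefore, everywhere,
$$
|\widehat\tau-\tau^\star|\le C\big(\tw_L+Y+\rho^L|Z|+X'^2+Z^2\big).
$$
By \eqref{eq:flat} and \eqref{eq:omega}, $\|Y\|_2\le C\varepsilon(N^{-1/2}+\rho^L)$. The remaining terms are bounded by \eqref{eq:omega} and \eqref{eq:Z}.
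\end{proof}

\section{Proof of the Lower Bound}\label{app:B}

In this appendix the model and $r$ are fixed, $\sigma>0$, $N\le\log n$ and $n$ is large. We call a quantity \emph{negligible} if it is $\OO(a^{-\Lambda_n})$ for every $a>1$, uniformly in $N$ and in the parameter $s$ introduced below. Set
$$
d=\lfloor\Lambda_n\rfloor,\qquad\alpha=c_0r/\sqrt d,\qquad\delta=(\log\log n)^{-\Lambda_n/4},\qquad\kappa=\delta\alpha^d,
$$
where $c_0\in(0,1)$ is a small constant. Both $\delta$ and $n^{-1/2}$ are negligible, and they remain so after multiplication by $C^d$ or by powers of $N$ and $d$. We have $d^d\le\Lambda_n^{\Lambda_n}=n\delta^4$ and $d^d=n^{1-o(1)}$. Consequently
\begin{equation}\label{eq:kappa}
1/(n\kappa^2)\ \text{is negligible},\qquad\kappa^2\le n^{-1+o(1)} .
\end{equation}

\subsection{A Hidden Delay Line}

Give each walker a register $z=(z_1,\dots,z_d)\in\{-1,1\}^d$. For a parameter $s\in[-1,1]$, use the convention $z_0=s$ and define
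$$
k_s(z,z')=\alpha\sqrt d\ \mathrm{Im}\prod_{j=1}^d\Big(1+\frac{\sqrt{-1}\,z_{j-1}z'_j}{\sqrt d}\Big)=\sum_{S\subset\{1,\dots,d\}}\widehat k(S)\prod_{j\in S}z_{j-1}z_j' .
$$
Products of this kind go back to Salem and Zygmund \cite{sz}. We have
$$
|k_s|\le2c_0r,\qquad\widehat k(\emptyset)=0,\qquad\widehat k(\{j\})=\alpha,\qquad|\widehat k(S)|\le\alpha .
$$
With $dz'$ the uniform law on $\{-1,1\}^d$, put
\begin{equation}\label{eq:Ms}
M_s\big((x,z),d(x',z')\big)=\Big[M(x,dx')+\frac{g(x)k_s(z,z')+\delta z_df(x')}{G(x)}\,\ei(dx')\Big]dz' .
\end{equation}
This kernel has mass one, because $\widehat k(\emptyset)=0$ and $\ei(f)=0$. Since $\ei\le\theta^{-2}M(x,\cdot)$, its density with respect to $M(x,dx')dz'$ lies in $[1-r,1+r]$ when $c_0$ is small and $n$ is large. The parameter $s$ has to pass through all $d$ cells of the register before it affects the position $x$.

\begin{lem}\label{lem:shift}
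The limiting measure $\eta^s$ of $(G,M_s)$ satisfies $\eta^s(\varphi)=\ei(\varphi)+\kappa\sigma^2s+\OO(d\kappa^2)$.
\end{lem}

\begin{proof}
Let $\lambda_s$ be the eigenvalue, and put $u=\delta\,\eta^s(z_d)$, so that $|u|\le\delta$. For a function $\psi$ of $x$ and $1\le j\le d$, the eigenvalue equation gives
$$
\lambda_s\eta^s(\psi z_j)=\alpha\,\ei(\psi)\,\eta^s(gz_{j-1}),\qquad\lambda_s\eta^s(\psi)=\eta^s(Q(\psi))+u\,\ei(f\psi).
$$
As $\ei(g)=1$, the first identity yields $u=\kappa s\,\eta^s(g)\lambda_s^{-d}$. The second, applied to $h$, yields $|\lambda_s-1|\le C|u|$. Applied to $f_\psi$, it yields
\begin{equation}\label{eq:shift}
\eta^s(\psi)-\ei(\psi)=u\,\ei(ff_\psi)-(\lambda_s-1)\eta^s(f_\psi)=\OO(|u|\,\|\psi\|).
\end{equation}
Since $d\delta\to0$, we have $\lambda_s^{-d}\le2$ and hence $|u|\le C\kappa$. It follows that $\eta^s(g)=1+\OO(\kappa)$, $\eta^s(f)=\OO(\kappa)$ and $u=\kappa s+\OO(d\kappa^2)$. Now take $\psi=\varphi$ in \eqref{eq:shift}.
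\end{proof}

\subsection{The Information in the Positions}

Run DMC with $(G,M_s)$ from $\eta_0(dx)dz$. Write $\xi_p$ for the $\mathsf E$-coordinates of the walkers. The quantities $\eta^N_p,\nu_p,R_p,A_p,B_p,W_{k,p}$ denote the same functions of $(\xi_p)$ as before, built from the unperturbed model. For $p\ge d$ define
$$
T_p=\frac{\eta^N_p(R_p)\,\eta^N_{p-d}(g)}{W_{p-d,p+1}}\prod_{p-d<q<p}A_q,
\qquad
\mathcal I=\sup_{\xi_0\in\mathsf E^N}\EE\big[T_{2d}^2\,\ei(f^2R_{2d+1})\,\big|\,\xi_0\big].
$$
The expectation in $\mathcal I$ refers to the \emph{unperturbed} algorithm. Note that $|T_p|\le C^d$.

\begin{lem}\label{lem:I}
We have $\mathcal I\le C\exp\{-(v-CN^{-1/2})\Lambda_n/N\}$. If $\Lambda_n/N\to t<\infty$, then $\limsup\mathcal I\le\sigma^2e^{-vt}$.
\end{lem}

\begin{proof}
By \eqref{eq:W}, the variable inside the expectation equals
$$
\Big(\prod_{d<q<2d}\frac{A_q^2}{B_q^2}\Big)\times\Big(\frac{\eta^N_{2d}(R_{2d})\,\eta^N_d(g)\,\eta^N_{2d+1}(h)}{\eta^N_d(h)\,B_{2d}B_{2d+1}}\Big)^2\ei(f^2R_{2d+1}).
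$$
The part after the sign $\times$ is bounded by $C$, so Lemma \ref{lem:prod} gives the first claim. That part is also within $C(N^{-1/2}+\rho^d)$ of $\sigma^2$ in $\mathbb L_2$. This follows from \eqref{eq:unif} and from the fact that $\eta^N_{2d}(R_{2d})$, $B_{2d}$ and $B_{2d+1}$ have conditional mean one and variance $\OO(1/N)$. The second claim now follows from Lemma \ref{lem:prod} and the Cauchy-Schwarz inequality.
\end{proof}

\begin{lem}\label{lem:fisher}
Let $I(s)$ be the Fisher information about $s$ in $(\xi_0,\dots,\xi_{n+L})$. Then, up to a negligible term,
$$
\sup_{|s|\le1}\frac{I(s)}{nN\kappa^2}\le(1+o(1))\,\mathcal I .
$$
\end{lem}

\begin{proof}
\emph{Step 1: the filter.} Let $\fm_p$ be the conditional law of the $N$ registers at time $p$ given $\xi_0,\dots,\xi_p$. The law $\fm_0$ is uniform. Given the whole system at time $p-1$, with registers $z^1,\dots,z^N$, the new walkers are i.i.d. Their density at $(x,z')$ with respect to $\nu_p(dx)dz'$ is
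$$
1+\frac{R_p(x)}{\eta^N_{p-1}(G)}\cdot\frac1N\sum_{i'=1}^N\Big[g(\xi^{i'}_{p-1})k_s(z^{i'},z')+\delta f(x)z_d^{i'}\Big].
$$
For $\bS=(S_1,\dots,S_N)$ with $S_i\subset\{1,\dots,d\}$, let $\chi_\bS=\prod_i\prod_{j\in S_i}z^i_j$. Bayes' formula gives
\begin{equation}\label{eq:bayes}
\fm_p(\chi_\bS)=\frac{\fm_{p-1}(P_\bS)}{\fm_{p-1}(P_\emptyset)},\qquad P_\bS=\prod_{i=1}^NP^i_{S_i}.
\end{equation}
Here, with $c^i=R_p(\xi^i_p)/\eta^N_{p-1}(G)$ and $S\ne\emptyset$,
$$
P^i_\emptyset=1+\delta c^if(\xi^i_p)\frac1N\sum_{i'}z^{i'}_d,\qquad
P^i_S=\widehat k(S)\,c^i\frac1N\sum_{i'}g(\xi^{i'}_{p-1})\prod_{j\in S}z^{i'}_{j-1}.
$$
The denominator $\fm_{p-1}(P_\emptyset)$ is the conditional density of $\xi_p$ given $\xi_0,\dots,\xi_{p-1}$, with respect to $\nu_p^{\otimes N}$.

For a polynomial $P$ in $s$ and the $z^i_j$, let $|P|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and it does not increase when $(z^i_j)^2$ is replaced by $1$. If exactly $m\ge1$ of the sets $S_i$ are non-empty, then $P_\bS$ has degree at most $m$ in $s$ and $|P_\bS|_1\le(C\alpha)^m(1+C\delta)^N$. Since $\alpha\to0$ and $N\delta\to0$,
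\begin{equation}\label{eq:norms}
|P_\emptyset-1|_1\le CN\delta,\qquad|P_\bS|_1+|\partial_sP_\bS|_1\le C\alpha\quad(\bS\ne\emptyset).
\end{equation}

\emph{Step 2: attenuation along the register.} A dot denotes the derivative in $s$ at fixed positions. We claim that there is a constant $C_1$ such that, for all $p$ and $1\le j\le d$,
\begin{equation}\label{eq:att}
|\dot\fm_p(\chi_\bS)|\le(C_1\alpha)^j\qquad\text{whenever every }S_i\subset\{j,\dots,d\}.
\end{equation}
We take $n$ large enough that $C_1\alpha\le1$. The claim is trivial for $p=0$ and for $\bS=\emptyset$. Assume it at time $p-1$, and let $\bS\ne\emptyset$ be as in \eqref{eq:att}.

If $j\ge2$, then $P_\bS$ does not contain $s$ and involves only cells of index at least $j-1$. If $j=1$, the derivative of $\fm_{p-1}(P_\bS)$ has the additional term $\fm_{p-1}(\partial_sP_\bS)$. The polynomial $P_\emptyset$ involves only cell $d$. In all cases \eqref{eq:norms} gives
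$$
\Big|\frac{\partial}{\partial s}\fm_{p-1}(P_\bS)\Big|\le C\alpha(C_1\alpha)^{j-1},\qquad|\dot\fm_{p-1}(P_\emptyset)|\le CN\delta(C_1\alpha)^d .
$$
Also $|\fm_{p-1}(P_\bS)|\le C\alpha$ and $\fm_{p-1}(P_\emptyset)=1+\OO(N\delta)$. Differentiating \eqref{eq:bayes}, we obtain $|\dot\fm_p(\chi_\bS)|\le C\alpha(C_1\alpha)^{j-1}$, with $C$ independent of $C_1$. Choosing $C_1\ge C$ proves \eqref{eq:att}.

\emph{Step 3: the leading term.} For $\chi_\bS=z^i_j$, we have $P_\bS=P^i_{\{j\}}(1+P')$, where $P'$ involves only cell $d$ and $|P'|_1\le CN\delta$. The estimates of Step 2 then give
$$
\dot\fm_p(z^i_j)=\alpha\,\frac{R_p(\xi^i_p)}{\eta^N_{p-1}(G)}\cdot\frac1N\sum_{i'}g(\xi^{i'}_{p-1})\,\dot\fm_{p-1}(z^{i'}_{j-1})+\OO\big(N\delta(C_1\alpha)^j\big),
$$
where $\dot\fm_{p-1}(z^{i'}_0)$ is read as $1$. Each step of this recursion multiplies earlier errors by at most $C\alpha$. Iterating it $d$ times, we obtain for $p\ge d$
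$$
\frac1{N\eta^N_p(G)}\sum_i\dot\fm_p(z^i_d)=\alpha^d\big(T_p+\OO(N\delta C^d)\big).
$$
At time $p+1$ the polynomial $P_\emptyset$ equals
$$
1+\delta\,\frac{\eta^N_{p+1}(fR_{p+1})}{\eta^N_p(G)}\sum_iz^i_d
$$
plus a polynomial in cell $d$ of norm $\OO(N^2\delta^2)$. For $p\ge d$ the score of $\xi_{p+1}$ is therefore
\begin{equation}\label{eq:score}
\frac{\partial}{\partial s}\log\fm_p(P_\emptyset)=\kappa\Big(NT_p\,\eta^N_{p+1}(fR_{p+1})+\OO(N^2\delta C^d)\Big).
\end{equation}
By \eqref{eq:att}, the score is at most $\kappa NC^d$ in absolute value for every $p$.

\emph{Step 4: summation.} The scores are martingale increments, so $I(s)$ is the sum of their second moments. The times $p<2d$ and the error term in \eqref{eq:score} make a negligible contribution to $I(s)/(nN\kappa^2)$.

For $p\ge2d$, condition on $\xi_0,\dots,\xi_{p-2d}$. The next $2d+1$ generations of positions have density at most $(1+CN\delta)^{2d+1}=1+o(1)$ with respect to the unperturbed algorithm started at $\xi_{p-2d}$. Under that algorithm, $\eta^N_{p+1}(fR_{p+1})$ has conditional mean $\ei(f)=0$ and conditional variance $\ei(f^2R_{p+1})/N$. The main term of \eqref{eq:score} thus has second moment at most $(1+o(1))\kappa^2N\mathcal I$. There are at most $n+L\sim n$ such terms.
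\end{proof}

\subsection{Hiding the Register}

In the definition of $\mathcal R_{n,N}(r)$ the estimator sees the additional coordinate. We make that coordinate uninformative by a random relabeling, a device in the spirit of \cite{rb}.

\begin{prop}\label{prop:lower}
There is a negligible $\iota_n>0$ such that $nN\,\mathcal R_{n,N}(r)\ge(1-o(1))\,\sigma^4/(\mathcal I+\iota_n)$.
\end{prop}

\begin{proof}
Fix $n$, $N$ and an estimator $\widehat\psi$, which we may truncate to $[-1,1]$. Cut $[0,1)$ into $2^dm$ equal intervals. Choose $\Theta:[0,1)\to\{-1,1\}^d$ uniformly among the maps that are constant on each interval and take each value on exactly $m$ intervals. Substituting $z=\Theta(w)$ and $z'=\Theta(w')$ in \eqref{eq:Ms}, with $dw'$ in place of $dz'$, gives a kernel in $\mathcal U(r)$.

Under this kernel the pairs $(x,\Theta(w))$ evolve as the walkers for $M_s$, and the target is $\eta^s(\varphi)$. Given these pairs, the $w$-coordinates are independent and uniform on the corresponding level sets of $\Theta$. There are $q=N(n+L+1)$ of them. Averaged over $\Theta$, their conditional density is
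$$
2^{dq}\,\mathbb P\big(\Theta(w^{(1)})=z^{(1)},\dots,\Theta(w^{(q)})=z^{(q)}\big).
$$
As $m\to\infty$ this tends to $1$ whenever the $w^{(i)}$ are distinct. By Scheff\'e's lemma, the $w$-coordinates become, in total variation, uniform and independent of $(\xi_p)$.

Give $s$ the prior density $\cos^2(\pi s/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. The supremum of the risk over $\mathcal U(r)$ is at least its average over $(s,\Theta)$. Letting $m\to\infty$, it is at least the Bayes risk for $\eta^s(\varphi)$ of a randomized estimator $\widetilde\psi$ based on $(\xi_p)$ alone.

The likelihood of $(\xi_p)$ is smooth in $s$ and bounded away from zero. The van Trees inequality \cite{gl} then states that every estimator of $s$ has Bayes mean square error at least $(\sup_sI(s)+\pi^2)^{-1}$. Apply it to $(\widetilde\psi-\ei(\varphi))/(\kappa\sigma^2)$. With Lemma \ref{lem:shift} we get
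$$
\mathcal R_{n,N}(r)^{1/2}\ge\kappa\sigma^2\big(\sup_sI(s)+\pi^2\big)^{-1/2}-Cd\kappa^2 .
$$
By Lemma \ref{lem:fisher} and \eqref{eq:kappa}, the first term is at least $(1-o(1))\sigma^2\{nN(\mathcal I+\iota_n)\}^{-1/2}$ for a negligible $\iota_n$. This lower bound is at least $n^{-1/2-o(1)}$, because $\mathcal I\le C^d$. The second term is at most $n^{-1+o(1)}$, and the result follows.
\end{proof}

\begin{rem}\label{rem:smallN}
Suppose that $M(x,\cdot)=\beta$ for all $x$, that $G>\lambda/2$, and that $G$ is not $\beta$-almost everywhere constant. Then $R_p=1$, the $B_p$ are i.i.d.\ with mean one, and $A_p=2B_p-1$. Hence
$$
\EE[A_p^2/B_p^2]=1-\EE\big[(B_p-1)^2(2B_p-1)/B_p^2\big]<1 .
$$
The factorization in Lemma \ref{lem:I} shows that $\mathcal I$ decays geometrically in $d$. For every fixed $N\ge1$, Proposition \ref{prop:lower} then gives $c>0$ such that $n\,\mathcal R_{n,N}(r)\ge e^{c\Lambda_n}$ for large $n$.
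\end{rem}

\end{document}
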